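# RANKING AND SELECTION UNDER INPUT UNCERTAINTY: THE COST OF LEARNING THAT THE INPUT DOES NOT MATTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The allocation rule of Wu and Zhou (2017) prescribes no input data when the input parameter moves all systems in parallel. We ask how much data is needed by a decision maker who must discover this from a black-box simulator and guarantee the selection. We assume bounded outputs, freely chosen simulation inputs, and independent input coordinates with one unknown parameter each. Budgets may not grow with the number of coordinates. For two noiseless parallel systems with gap $\Delta$, at a fixed confidence level, the answer is two observations for normal inputs of known variance, $(1+o(1))\log(1/\Delta)$ for exponential inputs, and order $1/\Delta$ for Poisson inputs. In the first two cases we find the exact exponent at which simulation substitutes for data. For general pairs of systems under these three families, we determine the minimax data and simulation budgets up to constants. We also give an algorithm for $K$ systems that needs no knowledge of gaps or sensitivities.

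## 1 INTRODUCTION

Ranking and selection (R&S) with an estimated input model consumes two resources, real observations and simulation runs. Wu and Zhou (2017) divide one budget between them. Their data size depends on how differently the systems respond to the input parameter, and they observe that it is zero when the performance curves are parallel. A decision maker, however, is not told that the curves are parallel. Every run may favor the first system by the same margin while a rare region of inputs, not yet visited, reverses the ranking. Visiting that region requires some knowledge of where real inputs lie. How much data does it take to learn that no more is needed, and can simulation replace it?

Later allocation rules treat correlated inputs, streaming data and multiple sources through asymptotic criteria (Xu et al. 2020, Wang and Zhou 2025, Song and Kim 2025). Song and Nelson (2019) and Gonzalez-Hodar et al. (2025) construct comparisons in which common input effects cancel, with coverage that is valid as the data size grows. The closest finite-sample results are the elimination procedures of Wu and Zhou (2019). Their guarantees take the Lipschitz constants of the performance functions as known, and their confidence bounds widen with the number of parameters. We know of no earlier result on the cost of establishing low sensitivity from the simulator itself.

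We determine this cost for bounded outputs, independent input coordinates and budgets that do not grow with the input dimension. Theorem 1 reduces the parallel case, for every one-parameter natural exponential family, to an extremal problem about sums of independent vectors. Theorem 2 solves that problem to leading order for normal, exponential and Poisson inputs. For these families, Theorem 3 shows that the minimax data size for two systems is a sensitivity term plus a floor of order $1$, $\log(1/\Delta)$ or $1/\Delta$, respectively. Theorem 4 gives an adaptive procedure for $K$ systems.

Several tools are borrowed. Hiding a bad outcome on a rare event goes back to Bahadur and Savage (1956). Sampling conditionally on a sufficient statistic is classical (Lindqvist and Taraldsen 2005), and Axelrod et al. (2022) use it to enlarge high-dimensional data sets. Their synthetic samples must look jointly independent, whereas ours need only hit an unknown set. Subsampling and sectioning for input uncertainty appear in Lam and Qian (2018) and Glynn and Lam (2018). Other tools are credited where they are used.

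## 2 PROBLEM FORMULATION

### 2.1 The Budget Allocation Formulation

Let $\{F_t:t\in\Theta\}$ be a nondegenerate natural exponential family on $\mathbb R$, indexed by an open interval. Our three examples are the *normal* family $\mathcal N(t,1)$, the *exponential* distributions with rate $t>0$, and the *Poisson* distributions with mean $t>0$. The data $\xi_1,\xi_2,\ldots\in\mathbb R^m$ are i.i.d. with law $\prod_jF_{\theta_j}$, where $\theta\in\Theta^m$ is unknown.

System $i$ has output in $[0,1]$, with mean $h_i(x)$ at input $x$. Its performance is $H_i=\mathbb E_\theta h_i(\xi_1)$, and the best system $b$ is assumed unique. A *run* evaluates two chosen systems at a chosen $x\in\mathbb R^m$. Given the past, the joint law of the two outputs depends only on these choices. Deterministic outputs are allowed. An observation costs $c_1$ and a run costs $c_2$.

Wu and Zhou (2017) choose the data size using the relative sensitivity

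$$\sigma^2_{H_{bi}}=\nabla(H_b-H_i)^\top I(\theta)^{-1}\nabla(H_b-H_i),$$

where $I(\theta)$ is the Fisher information.

### 2.2 A Formulation With Certification

An *instance* consists of $\theta$ and the simulators. A procedure knows $m$ and the family, may be randomized and adaptive, and either selects a system or abstains. Fix $\delta\in(0,1/8]$. A procedure is *valid* if, on every instance, it selects a wrong system with probability at most $\delta$. It *resolves* an instance if it selects $b$ there with probability at least $1-\delta$.

For $K=2$ and $\Delta\in(0,1)$, call an instance *parallel* if its outputs are identically $(\Delta,0)$ or identically $(0,\Delta)$. The parameter $\theta$ is arbitrary. Let $R^*(N,\Delta)$ be the least $R$ such that, for every $m$, some valid procedure with at most $N$ observations and $R$ runs resolves all parallel instances. Set $R^*=\infty$ if there is no such $R$. Our upper bounds use only output differences, so they also cover any pair whose outputs always differ by $\Delta$.

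The sum $S_n=\xi_1+\cdots+\xi_n$ is complete and sufficient. In particular, the law of $S_n$ given $S_N$, for $n\le N$, does not involve $\theta$. Its coordinates are normal, scaled beta and binomial in the three examples. Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 THE EXCHANGE RATE BETWEEN DATA AND SIMULATION

### 3.1 Optimality of Conditional Resampling

For $1\le n\le N$ and $p,q\in(0,1)$, define

$$\beta_{n,N}(p,q)=\inf\ \mathbb E_\theta[a(S_n)\mid S_N\in B].$$

The infimum is over all $m$ and $\theta$, all Borel $a:\mathbb R^m\to[0,1]$ with $\mathbb E_\theta a(S_n)>p$, and all Borel $B$ with $\mathbb P_\theta\{S_N\in B\}\ge q$. It measures how well unlucky data can hide an event of probability $p$. We have

$$\mathbb Ea(S_n)>p\quad\Longrightarrow\quad\mathbb P\big\{\mathbb E[a(S_n)\mid S_N]<\beta_{n,N}(p,q)\big\}<q,\tag{1}$$

since otherwise the displayed event could serve as $B$.

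**Theorem 1** Let $p=\Delta/(1+\Delta)$ and $N\ge1$. For every family in Section 2.1, with the convention $1/0=\infty$,

$$\frac1{2\beta_{1,N}(p,4\delta)}\le R^*(N,\Delta)\le\left\lceil\frac{\log(2/\delta)}{\beta_{1,N}(p,\delta/2)}\right\rceil .$$

*Proof.* For the upper bound, draw $R$ inputs independently from the law of $\xi_1$ given $S_N$. Select a system if it wins every run by exactly $\Delta$, and abstain otherwise. Suppose that $H_1<H_2$, and let $a(x)$ be the probability that system 1 does not win by exactly $\Delta$ at $x$. Then $h_1-h_2\ge\Delta-(1+\Delta)a$, so $\mathbb Ea(\xi_1)>p$. By (1), system 1 is selected with probability at most $\delta/2+\exp(-R\beta_{1,N}(p,\delta/2))\le\delta$. The other case is symmetric.

For the lower bound, suppose that $R$ runs suffice in every dimension. Fix $k$, $\theta^0\in\Theta^k$, a function $a$ with $\mathbb E_{\theta^0}a(\xi_1)>p$, and a set $B$. It suffices to prove

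$$\mathbb P_{\theta^0}\{S_N\in B\}-R\,\mathbb E_{\theta^0}[a(\xi_1)1_B(S_N)]\le2\delta.\tag{2}$$

By $L^1$ approximation, we may assume that $a$ and $1_B$ are constant on products of cells of one finite partition of $\mathbb R$. We hide $a$ among many nuisance coordinates.

*Step 1: a prior.* Let $\pi$ be a discrete distribution whose atoms are dense in $\Theta$ and include every $\theta^0_l$. Take $m=kM$, with the coordinates divided into $k$ blocks of size $M$. Under a measure $Q$, draw the $\theta_j$ independently from $\pi$, and then draw the data and the procedure's random seed. Independently, draw $J_l$ uniformly from block $l$, for each $l$. The event $\mathcal E=\{\theta_J=\theta^0\}$ has probability $\prod_l\pi(\theta_l^0)>0$, which does not depend on $M$.

Write $(t,\zeta,s)$ for a generic coordinate of $(\theta,\xi_1,S_N)$. The functions $\mathbb E[w(t)\mid s]$, for bounded $w$, are dense in $L^1$ of the law of $s$. Indeed, a bounded $\psi$ annihilating them satisfies $\mathbb E_t\psi(s)=0$ at every atom of $\pi$, and hence on $\Theta$ by continuity. Completeness gives $\psi=0$, and the Hahn–Banach theorem applies.

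Fix $\varepsilon>0$. For each block $l$ and cell $I'$, put $\varphi_{lI'}(t,s)=1\{t=\theta^0_l,\ s\in I'\}$, and choose a bounded $w_{lI'}$ with

$$\mathbb E\big|\mathbb E[\varphi_{lI'}(t,s)-w_{lI'}(t)\mid s]\big|\le\varepsilon.\tag{3}$$

Let $\mathcal T_\theta$ be the set of $x\in\mathbb R^m$ such that, for all blocks $l$ and cells $I,I'$,

$$\Big|\frac1M\sum_{j\in l}1_I(x_j)w_{lI'}(\theta_j)-\mathbb E[1_I(\zeta)w_{lI'}(t)]\Big|\le\varepsilon .$$

By the law of large numbers, $\mathbb P_\theta\{\xi_1\notin\mathcal T_\theta\}\to0$ in $Q$-probability as $M\to\infty$.

*Step 2: inputs in $\mathcal T_\theta$ behave like conditional resamples.* Let $x$ be any function of the data and the seed. Set

$$U_{lII'}=\frac1M\sum_{j\in l}1_I(x_j)\varphi_{lI'}(\theta_j,S_{N,j}),\qquad u_{lII'}=\mathbb E[1_I(\zeta)\varphi_{lI'}(t,s)].$$

Given the data and seed, the $\theta_j$ are independent, and the law of $\theta_j$ depends only on $S_{N,j}$. By (3) and a conditional variance bound, replacing $\varphi$ by $w$ changes $U_{lII'}$ by at most $\varepsilon+O(M^{-1/2})$ in $L^1$. It changes $u_{lII'}$ by at most $\varepsilon$, because $\zeta$ and $t$ are independent given $s$. Hence

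$$\mathbb E_Q\big[1_{\mathcal T_\theta}(x)\,|U_{lII'}-u_{lII'}|\big]\le3\varepsilon+o(1).$$

Define $a'(x)=a(x_J)1_{\mathcal T_\theta}(x)$. Averaging $1_{\mathcal E}\,a(x_J)1_B(S_{N,J})$ over $J$ gives a fixed finite linear combination of products $\prod_lU_{lI_lI'_l}$, whose factors lie in $[0,1]$. Replacing each $U$ by $u$ gives $Q(\mathcal E)\,\mathbb E_{\theta^0}[a(\xi_1)1_B(S_N)]$. Therefore

$$\mathbb E_Q[a'(x)1_B(S_{N,J})\mid\mathcal E]\le\mathbb E_{\theta^0}[a(\xi_1)1_B(S_N)]+C'\varepsilon+o(1),\tag{4}$$

where $C'$ depends on neither $\varepsilon$ nor $M$.

*Step 3: the alternative.* Let $x^1,\ldots,x^R$ be the inputs used when every output is $(\Delta,0)$, padded if necessary. They are functions of the data and seed. Consider the simulator that returns $(0,1)$ with probability $a'(x)$ and $(\Delta,0)$ otherwise. With $Q(\cdot\mid\mathcal E)$-probability tending to one, $\mathbb E_\theta a'(\xi_1)>p$, so system 2 is best for this simulator.

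The executions on the two simulators agree until $(0,1)$ appears. On the alternative, system 1 is thus selected with probability at least

$$\mathbb P_\theta\{S_{N,J}\in B\}-\delta-\sum_{r\le R}\mathbb E_\theta[a'(x^r)1_B(S_{N,J})].$$

Average under $Q(\cdot\mid\mathcal E)$, and use validity and (4). Letting $M\to\infty$ and then $\varepsilon\to0$ proves (2). □

The proof shows that completeness leaves little freedom in high dimension. An input either resembles a conditional resample or lies in a region of negligible true probability. Draws from the fitted model can be of the second kind. For normal inputs their law is $\mathcal N(\theta,(1+1/N)I_m)$, which becomes singular to the true law as $m\to\infty$.

### 3.2 Normal, Exponential and Poisson Inputs

We use Borell's reverse hypercontractive inequality (Borell 1982; see also Mossel et al. 2013). If $X,Y$ are jointly normal standard vectors with cross-covariance $\rho I_m$, and $u,v\ge0$, then

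$$\mathbb E[u(X)v(Y)]\ge(\mathbb Eu^r)^{1/r}(\mathbb Ev^s)^{1/s}\quad\text{for }r,s\in(0,1),\ (1-r)(1-s)\ge\rho^2 .$$

Since $a^r\ge a$, normal inputs satisfy

$$\beta_{n,N}(p,q)\ge p^{1/r}q^{1/s-1}\qquad\text{if }(1-r)(1-s)\ge n/N.\tag{5}$$

No such bound holds for all $p$ with exponential inputs, because a summand cannot exceed the sum. The next lemma is a substitute. Its proof combines the coupling argument of Marton (1996) with a change of measure under a shift, in the spirit of dimension-free Harnack inequalities (Wang 1997).

**Lemma 1** Consider exponential inputs, and let $L=\log(1/p)$.

(a) If $N\ge C(n+L)$, then $\beta_{n,N}(p,1/2)\ge cp^{3/2}$.

(b) If $q$ is fixed, $L\to\infty$ and $N/L\to\alpha\in(1,\infty)$, then $\beta_{1,N}(p,q)\ge p^{\alpha\log(\alpha/(\alpha-1))+o(1)}$.

*Proof.* Rescale all rates to one, and fix admissible $a$ and $B$. Write $S_N=S_n+W$, where $W$ has independent Gamma$(k)$ coordinates and $k=N-n\ge3$. Put $u(x)=\mathbb P\{x+W\in B\}$ and $\eta=q/16$.

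*Shifts.* Comparing the densities of $W$ and $W+v$ gives, for every $y$,

$$u(z+v)\ge e^{-y}\big(u(z)-\mathbb P\{\Lambda_v>y\}\big),\qquad\Lambda_v=\sum_j\Big[-(k-1)\log\Big(1-\frac{v_j}{W_j}\Big)-v_j\Big],\tag{6}$$

where $\Lambda_v=\infty$ if some $v_j\ge W_j$. Let $s=\|v\|_2^2/(k-2)$. Since $\mathbb EW_j^{-2}=1/((k-1)(k-2))$, all $|v_j|\le W_j/2$ except with probability $4s/(k-1)$. In that case

$$\Lambda_v\le\sum_jv_j\Big(\frac{k-1}{W_j}-1\Big)+(k-1)\sum_j\frac{v_j^2}{W_j^2}.$$

The first term has mean zero and variance $s$, and the second has mean $s$. The inequalities of Chebyshev and Markov yield

$$\mathbb P\{\Lambda_v>1+2s/\eta\}\le2\eta+4s/(k-1).\tag{7}$$

*Couplings.* For $\lambda\in(0,1)$, let $\omega_\lambda(t)=(1/\lambda-1)(e^{-\lambda|t|}-1+\lambda|t|)$. Talagrand (1996) proved that any random vector $X$ can be coupled with a vector $Y$ of independent standard two-sided exponentials so that $\mathbb E\sum_i\omega_\lambda(X_i-Y_i)$ is at most the relative entropy of $X$ with respect to $Y$. The one-sided version follows by attaching random signs and then taking absolute values.

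Let $Y$ be an $n\times m$ array of independent unit exponentials, and denote column sums by a bar. Let $X$ have density $a(\bar y)/\mathbb Ea(S_n)$ with respect to $Y$. Let $Z$ have the law of $Y$ given $u(\bar Y)\ge q/2$. This event has probability at least $q/2$, since $\mathbb Eu(\bar Y)\ge q$. Gluing two couplings along $Y$ gives

$$\mathbb E\sum_i\omega_\lambda(X_i-Y_i)\le L,\qquad\mathbb E\sum_i\omega_\lambda(Z_i-Y_i)\le\log(2/q).\tag{8}$$

Moreover,

$$\mathbb E[a(S_n)\mid S_N\in B]\ge\mathbb E[a(S_n)1_B(S_N)]\ge p\,\mathbb Eu(\bar X).\tag{9}$$

We apply (6) with $z=\bar Z$ and $v=\bar X-\bar Z$.

*(a)* Take $q=\lambda=1/2$ and $L'=L+2$. With probability at least $1/2$, the two sums in (8) total at most $2L'$. Since $\omega_{1/2}(t)\ge c\min(t^2,|t|)$, the array $X-Z$ is then a sum of one array with Euclidean norm at most $C\sqrt{L'}$ and another with $\ell^1$ norm at most $CL'$. Thus $\|v\|_2^2\le CL'(n+L')$.

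If the constant in the hypothesis is large enough, then $2s/\eta\le L'/2$ and $4s/(k-1)\le\eta$. Now (6) and (7) give $u(\bar X)\ge cp^{1/2}$ on this event, and (9) proves (a).

*(b)* Take $n=1$ and $\lambda=\varepsilon\le\eta/8$, with $\kappa:=(1+\varepsilon)/(1-\varepsilon)<\alpha$. By Markov's inequality, with probability at least $\varepsilon/4$ the two sums in (8) are at most $(1+\varepsilon)L$ and $4\log(2/q)/\varepsilon$, respectively. We work on this event, where $\|Z-Y\|_2=O(1)$. All error terms are uniform in $m$, $a$ and $B$.

Let $\mathcal J=\{j:|X_j-Y_j|>\varepsilon L\}$. From $\omega_\varepsilon(t)\ge(1-\varepsilon)(|t|-1/\varepsilon)$ we get

$$|\mathcal J|=O(1),\qquad\sum_{j\in\mathcal J}|v_j|\le\kappa L+O(1).$$

Since $\omega_\varepsilon(t)/t^2$ decreases in $|t|$, we also have $\sum_{j\notin\mathcal J}v_j^2\le(\kappa+o(1))\varepsilon L^2$. Apply (7) to the coordinates outside $\mathcal J$, for which $s\le2\varepsilon L$ eventually. Their contribution to $\Lambda_v$ is at most $1+4\varepsilon L/\eta$, except with probability $3\eta$.

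For the boundedly many $j\in\mathcal J$, we have $W_j/L\to\alpha$ in probability. Except with probability $\eta$, their contribution is at most $L\sum_{j\in\mathcal J}\phi(v_j/L)+o(L)$, where $\phi(y)=-\alpha\log(1-y/\alpha)-y$. The power series of $\phi$ has nonnegative coefficients and no constant term, so this contribution is at most $L\phi(\kappa)+o(L)$.

By (6) and (9),

$$\beta_{1,N}(p,q)\ge\exp\{-L[1+\phi(\kappa)+4\varepsilon/\eta+o(1)]\}.$$

Let $\varepsilon\to0$, and note that $1+\phi(1)=\alpha\log(\alpha/(\alpha-1))$. □

**Theorem 2** Let $L=\log(1+1/\Delta)$. Limits are taken as $\Delta\to0$ with $\delta$ fixed.

(i) For normal inputs, $R^*(1,\Delta)=\infty$. For each fixed $N\ge2$,
$$R^*(N,\Delta)=\Delta^{-N/(N-1)+o(1)}.$$

(ii) For exponential inputs, $R^*(N,\Delta)=\infty$ if $N<L$. If $N/L\to\alpha\in(1,\infty)$, then
$$R^*(N,\Delta)=\Delta^{-\alpha\log(\alpha/(\alpha-1))+o(1)}.$$

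(iii) For Poisson inputs, $R^*(N,\Delta)=\infty$ if $(1+\Delta)^{-N}>4\delta$. For every family, $R^*(N,\Delta)\le N$ if $(1+\Delta)^{-N}\le\delta$.

*Proof.* The upper bounds in (i) and (ii) follow from Theorem 1, using (5) with $r\uparrow1-1/N$ and Lemma 1(b). For (iii), feed the observations directly to the selection rule in Theorem 1. Its error probability is at most $(1-p)^N=(1+\Delta)^{-N}$.

For the lower bounds, we bound $\beta_{1,N}(p,4\delta)$ from above using $m=1$.

(i) Take $\theta=0$ and $B=(-\infty,0]$. If $N=1$, then $a=1\{x>0\}$ gives $\beta=0$. Otherwise take $a=1\{x>z\}$ with mean $2p$, so that $z^2\sim2L$. Given $S_N=s$, the input is $\mathcal N(s/N,1-1/N)$. Hence $\beta\le\exp\{-Nz^2/(2(N-1))\}$.

(ii) Take $\theta=1$ and $B=[0,N]$, which has probability at least $1/2$. If $N<L$, then $a=1\{x>N\}$ gives $\beta=0$. Otherwise take $a=1\{x>L-1\}$. Given $S_N$, the ratio $\xi_1/S_N$ is Beta$(1,N-1)$, so $\beta\le(1-(L-1)/N)^{N-1}$.

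(iii) Take $a=1\{x\ge1\}$, $B=\{0\}$, and $e^{-\theta}$ slightly below $1-p$. Then $\beta=0$. □

Thus a second normal observation reduces the simulation requirement from infinity to about $\Delta^{-2}$, and a third reduces it to about $\Delta^{-3/2}$. Knowing that the inputs are Poisson saves only a constant factor in data over knowing nothing about their distribution.

## 4 ALGORITHM

We now allow arbitrary simulators and restrict attention to the three families. For $\gamma\in(0,1]$, define the *data floor*

$$\ell(\gamma)=1\ \ \text{(normal)},\qquad\ell(\gamma)=\log(e/\gamma)\ \ \text{(exponential)},\qquad\ell(\gamma)=1/\gamma\ \ \text{(Poisson)}.$$

### 4.1 A Test for One Comparison

For an ordered pair of systems, put $f=h_1-h_2$, $\mu=H_1-H_2$, and

$$g_n(s)=\mathbb E[f(\xi_1)\mid S_n=s],\qquad V(n)=\operatorname{Var}g_n(S_n).$$

This is the smallest variance of an unbiased estimator of $\mu$ based on $n$ observations and full knowledge of $f$. By the Rao–Blackwell theorem, $V$ is nonincreasing and $V(kn)\le V(n)/k$ for positive integers $k$.

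Expand $f$ in orthonormal Hermite, Laguerre or Charlier polynomials. Conditioning on $S_n$ maps each one to a multiple of the corresponding polynomial in $S_n$ (Eagleson 1964). At multi-degree $\nu$, the squared multiplier is $n^{-|\nu|}$ for normal and Poisson inputs, and $\prod_j\binom{n+\nu_j-1}{\nu_j}^{-1}$ for exponential inputs. The linear part of $f$ is its projection on the score, whose variance is $\sigma^2_{H_{12}}$. Consequently

$$\sigma^2_{H_{12}}/n\le V(n)\le\sigma^2_{H_{12}}/n+2/n^2,$$

so $V(n)$ is the finite-sample version of the input variance in Wu and Zhou (2017).

Algorithm 1 searches for evidence against system 1. Large deviations of $g_n$ may be rare, but each takes few runs to recognize. Dividing effort across scales in this way follows Levin's work investment strategy (see Goldreich 2017). The absolute constants $A,A'$ are positive integers chosen below.

**Algorithm 1** Test$(\gamma,n)$

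1. Take $An$ observations. For each $j\ge0$ with $t_j:=2^j\gamma/4<2$, perform steps 2 and 3 independently $k_j=\lceil2^{7j/4}\rceil$ times.
2. Draw $s$ from the law of $S_n$ given $S_{An}$.
3. Make $r_j=\lceil32(A'+2j)/t_j^2\rceil$ runs at independent draws from the law of $\xi_1$ given $S_n=s$. Raise an *alarm* if the average output difference is below $\gamma/2-t_j/2$.

The number of runs is $\sum_jk_jr_j\le C\gamma^{-2}$.

**Lemma 2** There are absolute constants $A,A'$, $\pi_0>0$ and $\kappa_0\in(0,1/32]$ such that the following hold whenever $n\ge41\ell(\gamma)$.

(a) If $\mu\le0$, the probability of an alarm is at least $\pi_0$.

(b) If $\mu\ge\gamma$ and $V(n)\le\kappa_0\gamma^2$, this probability is at most $\pi_0/2$.

*Proof.* (a) Call a draw $s$ at level $j$ a *hit* if $g_n(s)<\gamma/2-t_j$. By Hoeffding's inequality, a hit raises an alarm with probability at least $1-\exp(-r_jt_j^2/8)\ge1/2$. It remains to bound the probability of a hit from below.

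Consider normal or exponential inputs, and let $D=\gamma/2-g_n(S_n)\le3/2$. Then

$$\gamma/2\le\mathbb ED_+\le t_0+\sum_jt_j\,\mathbb P\{D>t_j\},$$

so $\sum_j2^j\,\mathbb P\{D>t_j\}\ge1$. Since $\sum_{j\ge0}2^{-j/6}<10$, some level has $\mathbb P\{D>t_j\}>p_j:=2^{-7j/6}/10$.

For a sufficiently large absolute $A$, we have $\beta_{n,An}(p_j,1/2)\ge c2^{-7j/4}$. In the normal case this is (5) with $r=s=2/3$. In the exponential case it is Lemma 1(a), because $\log(1/p_j)\le C\ell(\gamma)\le Cn$. By (1), one of the $k_j$ draws is a hit with probability at least $(1-e^{-c})/2$.

For Poisson inputs, the Charlier expansion gives $g_n(S_n)-\mu=U+U'$, where $\mathbb EU'^2\le n^{-2}$ and

$$U=\frac1n\sum_id_i(S_{n,i}-n\theta_i),\qquad d_i=\mathbb E[f(\xi_1+e_i)-f(\xi_1)]\in[-2,2].$$

With $v=\mathbb EU^2$, the Poisson cumulants give $\mathbb EU^4\le3v^2+4v/n^2$. If $v\ge n^{-2}$, the Cauchy–Schwarz and Hölder inequalities give

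$$\mathbb P\{U<0\}\ge\frac{(\mathbb E|U|)^2}{4v}\ge\frac{v^2}{4\mathbb EU^4}\ge\frac1{28}.$$

If $v<n^{-2}$, then $\mathbb P\{U\le2/n\}\ge3/4$. Also $\mathbb P\{U'>8/n\}\le1/64$. In either case $g_n(S_n)\le10/n<\gamma/4$ with probability at least $1/50$. The draw at level zero has the law of $S_n$, so it is a hit with at least this probability.

This proves (a) with $\pi_0$ independent of $A'$.

(b) An alarm requires either $g_n(s)<\mu-t_j/4$ or a downward simulation error exceeding $t_j/4$. Each $s$ has the law of $S_n$. By the inequalities of Chebyshev and Hoeffding, the alarm probability is at most

$$\sum_jk_j\big(256\kappa_04^{-j}+e^{-A'-2j}\big).$$

This is at most $\pi_0/2$ for small $\kappa_0$ and large $A'$. □

Part (a) makes no assumption on sensitivity, which is why a selection based on the test is valid on every instance.

Repeat the test on $k$ independent data sets. Say that system 1 *passes against* system 2 if fewer than $3\pi_0k/4$ repetitions raise an alarm. Under either hypothesis of Lemma 2, this decision is wrong with probability at most $\exp(-\pi_0^2k/8)$.

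### 4.2 The Optimal Budget for Two Systems

Let $\mathcal C(n,\Delta)$ be the class of two-system instances with $|\mu|\ge\Delta$ and $V(n)\le\Delta^2$. For example, it contains every pair with $|\mu|\ge\Delta$ and $|h_1-h_2|\le\sqrt n\,\Delta$, however noisy the outputs are.

**Theorem 3** Consider any of the three families. Let $\Delta\le1/2$, and let $n$ be an integer with $1\le n\le1/(4\Delta^2)$.

(a) In every dimension, some valid procedure resolves all of $\mathcal C(n,\Delta)$ using
$$N\le C(n+\ell(\Delta))\log(1/\delta)\ \text{ observations and }\ R\le C\Delta^{-2}\log(1/\delta)\ \text{ runs}.$$

(b) If budgets $(N,R)$ allow this in every dimension, then $N\ge c(n+\ell(\Delta))$ and $R\ge c\Delta^{-2}$.

Hence, for fixed $\delta$, the minimax cost has order $c_1(n+\ell(\Delta))+c_2\Delta^{-2}$.

*Proof.* (a) Use Test$(\Delta,n')$ with $n'=\max\{\lceil1/\kappa_0\rceil n,\lceil41\ell(\Delta)\rceil\}$ and $k=\lceil C\log(1/\delta)\rceil$, in both orders. If exactly one system passes, select it, and otherwise abstain. Lemma 2 gives validity and resolution.

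(b) Parallel instances belong to the class, so Theorem 2 gives $N\ge c\ell(\Delta)$. This also gives $N\ge cn$ when $n$ is bounded by an absolute constant.

For larger $n$, take $m=1$, $\theta=1$, and deterministic outputs $(f_+,f_-)$, where

$$f(x)=\Delta+\Delta\sqrt n\,\big(1\{x\ge1\}-\mathbb P_1\{\xi_1\ge1\}\big).$$

Then $|f|\le1$, $\mu=\Delta$ and $V(n)\le V(1)/n\le\Delta^2$. In each family, $\mathbb P_t\{\xi_1\ge1\}$ has nonzero derivative at $t=1$. Some parameter within $C/\sqrt n$ of $1$ therefore reverses the ranking, at relative entropy at most $C/n$ per observation. The probabilities of selecting system 1 at the two parameters differ by at least $3/4$. Pinsker's inequality gives $N\ge cn$.

Finally, let the output be $(1,0)$ with probability $(1\pm\Delta)/2$ and $(0,1)$ otherwise, regardless of the input. Both instances belong to the class. Their data have the same law, and each run contributes relative entropy at most $C\Delta^2$. Hence $R\ge c\Delta^{-2}$. □

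### 4.3 Algorithm Design for $K$ Systems

Algorithm 2 removes the need to know $n$ and $\Delta$. It combines the test with budget doubling and successive elimination (Even-Dar et al. 2006).

**Algorithm 2** For epochs $e=1,2,\ldots$, do the following.

1. Set $T=2^e(c_1+c_2)$, $n=\lfloor T/c_1\rfloor$, $\tau=\log_2(T/c_2)$ and $k=\lceil C\log(K\tau/\delta)\rceil$. Collect $k$ fresh data sets of size $An$. Let $\mathcal A_1$ contain all systems, and set $r=1$.
2. Set $\gamma=2^{-r}$. End the epoch if $n<41\ell(\gamma)$ or $\sum_{r'\le r}4^{r'}|\mathcal A_{r'}|>T/c_2$.
3. For each data set and each $i\in\mathcal A_r$, estimate $H_i$ by the mean of $16\cdot4^r$ outputs at independent draws from the law of $\xi_1$ given that set's $S_n$.
4. Choose a leader $l\in\mathcal A_r$ such that no $i\in\mathcal A_r$ exceeds its estimate by more than $\gamma/2$ on at least half of the data sets. If none qualifies, choose $l\in\mathcal A_r$ arbitrarily.
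5. Form $\mathcal A_{r+1}$ by removing each $i\ne l$ against which $l$ passes, using Test$(\gamma,n)$ on the $k$ data sets. If only $l$ remains, select it and stop. Otherwise increase $r$ by one and return to step 2.

Write $V_{ii'}$ for the function $V$ of the pair $(i,i')$. Let $\Delta_i=H_b-H_i$ and, for $i\ne b$, let $n_i=\min\{n:V_{bi}(n)\le\Delta_i^2\}$. Define

$$T^*=c_1\max_{i\ne b}\big(n_i+\ell(\Delta_i)\big)+c_2\sum_{i\ne b}\Delta_i^{-2}.$$

**Theorem 4** For any of the three families, in every dimension and on every instance, with probability at least $1-\delta$ Algorithm 2 selects $b$ at total cost at most

$$C\,T^*\log\frac{K\log(2+T^*/c_2)}{\delta}.$$

*Proof.* An epoch costs at most $CkT$ and has at most $\tau$ rounds. Generate the estimates and tests in advance for all ordered pairs and all rounds $r\le\tau$ with $n\ge41\ell(\gamma)$. For each pair $(i,i')$ and each such round, exclude two events:

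- The pair satisfies a hypothesis of Lemma 2, and the pass decision is wrong.
- $V_{ii'}(n)\le\kappa_0\gamma^2$, and the difference estimated in step 3 has error above $\gamma/2$ on at least half of the data sets.

In the second event, each estimated difference is unbiased with variance at most $\gamma^2/32+\gamma^2/32$. It errs with probability at most $1/4$, so the event has probability at most $e^{-k/8}$. With a large constant in $k$, each excluded event has probability at most $(\delta/(K\tau))^4$. Since $\tau$ is at least the epoch number, their union over all epochs has probability at most $\delta$. Outside this union, $b$ is never removed.

Consider an epoch with $T\ge C'T^*$, for a large absolute constant $C'$. Then $V_{bi}(n)\le\kappa_0\Delta_i^2/64$ for all $i$. We claim that every $i\in\mathcal A_r$ has $\Delta_i<4\gamma$. This is clear for $r=1$. If it holds in round $r$, then every active pair satisfies

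$$\sqrt{V_{ii'}(n)}\le\sqrt{V_{bi}(n)}+\sqrt{V_{bi'}(n)}\le\sqrt{\kappa_0}\,\gamma .$$

Thus $b$ qualifies as a leader, and every qualifying leader has $\Delta_l\le\gamma$. Step 5 removes all $i$ with $\Delta_i\ge2\gamma$, which proves the claim.

Every round that is reached therefore has $\gamma>\min_{i\ne b}\Delta_i/4$, and

$$\sum_r4^r|\mathcal A_r|\le2\sum_{i\ne b}\ \sum_{r:\,2^r<4/\Delta_i}4^r\le43\sum_{i\ne b}\Delta_i^{-2}.$$

Since $\ell$ is nonincreasing and $\ell(x/4)\le4\ell(x)$, neither condition in step 2 ends the epoch, and $b$ is selected. The first such epoch has $T\le2C'T^*$. Summing the geometrically growing epoch costs completes the proof. □

The simulation term in $T^*$ has the inverse-square dependence on gaps familiar from budget allocation. The data term is a maximum rather than a sum, because each observation serves all comparisons.

## 5 CONCLUSION AND FUTURE WORK

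In the model studied here, certifying a selection requires data for two purposes. One amount reduces the input variance of the comparison, as in Wu and Zhou (2017). A second amount lets the simulation reach rare inputs. This second amount depends on the input family and is needed even when the sensitivity is zero.

The lower bounds on the data floor let the dimension grow with the number of runs, and we have not quantified the dimension they need. For $K>2$ we have proved only an upper bound. The constants in Section 4 are conservative, and the algorithms have not been tested numerically. The tradeoff at a given dimension, and its extension to runs that consume many copies of the input vector, are left for future work.
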